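# Missing data and cluster graphs: a one-edge proof of joint recoverability

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are incomplete and the causal structure is known only between groups of variables, recoverability has to be read from a cluster graph. Scott, Valdano and Assaad (2026) gave a condition on such a graph under which the joint distribution is recovered by an explicit product formula. Their proof analyzes paths in the cluster graph and then invokes the soundness of d-separation for cyclic cluster graphs. We replace both steps by one observation about a single edge. The resulting proof uses only the definitions and the chain rule. It also shows that the hypothesis forbidding edges between missingness indicators is unnecessary, and that the indicators may be clustered arbitrarily. We also give a short direct proof of the accompanying necessary condition.

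## 1 Introduction

Incomplete records are common in empirical research, and the reason a value is absent often involves other unrecorded values. The data are then missing not at random (Rubin, 1976), and the distribution of interest can be recovered only under further assumptions. Missingness graphs express such assumptions. Mohan et al. (2013) and Mohan and Pearl (2014, 2021) recover the joint distribution by dividing the complete-case distribution by a product of observable response probabilities. Tian (2016) gives an algorithm based on c-components, and Nabi et al. (2020) characterize when the joint law of the variables and their indicators is recoverable. All these results start from a graph on individual variables.

Often only a graph on clusters of variables is available (Anand et al., 2023; Ferreira and Assaad, 2025). Scott et al. (2026) added missingness indicators to these graphs. Their main result, Theorem 2 of their paper, is a sufficient condition and a formula for recovering the joint distribution. Their proof, the only one we know, has three parts:

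1. A case analysis of paths establishes a d-separation in the cluster graph.
2. The soundness theorem of Ferreira and Assaad (2025) carries this d-separation to the variables.
3. The chain rule gives the formula.

The second part needs a theorem because the image of a variable-level path can revisit a cluster, sometimes as a collider and sometimes not.

In this paper we remove the need for the first two parts. We enclose each block of indicators in a set of clusters such that every edge crossing the boundary of the set has a tail in the conditioning set. A statement about single edges passes from clusters to variables by definition, and it blocks every path that crosses the boundary. The third part is unchanged.

Section 2 fixes terminology and Section 3 defines the cluster graphs. Section 4 states the results and compares the proofs, and Section 5 discusses their scope. The proofs are in the Appendix. The proof of the main theorem, in Appendix A.2, does not depend on Appendix A.1.

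## 2 Background and preliminaries

Let $\mathbb V=\mathbb V^o\cup\mathbb V^m$ be a finite set of *substantive* variables, split into fully and partially observed ones. Each $X\in\mathbb V^m$ has a binary *indicator* $R_X$ and a *proxy* $X^*$. The proxy equals $X$ when $R_X=0$ and NA when $R_X=1$. We write $\mathbb R$ for the set of indicators, and $R_{\mathbb S}$ for the indicators of the partially observed variables in $\mathbb S\subseteq\mathbb V$. The *manifest distribution* is the law of $(\mathbb V^o,\mathbb V^*,\mathbb R)$.

An *m-ADMG* $\mathcal G^m$ is a graph on $\mathbb V\cup\mathbb R$ with directed and bidirected edges, with no directed cycle, in which no indicator has a substantive child. We leave the proxies out of the graph, since they are childless deterministic functions of the other variables.

The edge $A\to B$ has a *tail* at $A$ and an *arrowhead* at $B$. The edge $A\leftrightarrow B$ has two arrowheads. A path has distinct vertices and specified edges. An interior vertex is a *collider* if both of its edges on the path have an arrowhead at it, and a *non-collider* otherwise. A *collider path* is a path whose interior vertices are all colliders. In particular, a single edge is a collider path.

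A set $\mathbb Z$ *blocks* a path if it contains a non-collider of the path, or if some collider is neither in $\mathbb Z$ nor an ancestor of a member of $\mathbb Z$. A distribution is *Markov* to $\mathcal G^m$ if, for disjoint $\mathbb A,\mathbb B,\mathbb Z$, it satisfies $\mathbb A\perp\!\!\!\perp\mathbb B\mid\mathbb Z$ whenever $\mathbb Z$ blocks every path from $\mathbb A$ to $\mathbb B$. It is *positive* if $\Pr(\mathbb R=0\mid\mathbb V)>0$ almost surely.

For variables that are not discrete, expressions such as $\Pr(v)$ denote densities, and identities hold almost surely.

## 3 Missingness in cluster graphs

One definition covers both abstractions of Scott et al. (2026).

**Definition 1 (Cluster missingness graph).** A *cluster missingness graph* $\mathcal G^{\mathbb C}$ is a graph with directed and bidirected edges. Its vertices are the cells of a partition of $\mathbb V$, called *substantive clusters*, and the cells of a partition of $\mathbb R$, called *indicator vertices*. Cycles and self-loops are allowed.

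The graph is an *m-C-DMG* if the indicator vertices are singletons. It is a *cm-C-DMG* if they are the nonempty sets $R_C$, for $C$ a substantive cluster. We identify a set of vertices with the set of variables that they contain.

### 3.1 Compatibility classes

An m-ADMG is *compatible* with $\mathcal G^{\mathbb C}$ if replacing the ends of each of its edges by their cells gives exactly the edges of $\mathcal G^{\mathbb C}$. In particular, an edge between variables in different cells appears between those cells with the same tails and arrowheads. We assume that at least one compatible m-ADMG exists.

### 3.2 Recoverability semantics

The joint distribution is *recoverable* in $\mathcal G^{\mathbb C}$ if a single functional of the manifest distribution returns the law of $\mathbb V$ for every positive distribution that is Markov to some compatible m-ADMG.

## 4 Recovering the joint distribution

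We begin with the necessary condition, which is Theorem 1 of Scott et al. (2026).

**Theorem 1 (Necessary condition).** *Let $\mathcal G^{\mathbb C}$ be a cluster missingness graph. Suppose that, for some $X\in\mathbb V^m$, the cells of $X$ and $R_X$ are adjacent or are joined by a collider path whose interior vertices are substantive clusters. Then the joint distribution is not recoverable in $\mathcal G^{\mathbb C}$.*

The main theorem uses two notions from the same paper.

**Definition 2 (Blocks and blankets).** Link two indicator vertices when a collider path of $\mathcal G^{\mathbb C}$ joins them. The connected components $\mathbb R^{(1)},\dots,\mathbb R^{(K)}$ of this relation are the *blocks*. The *blanket* $\mathbb M_a$ is the set of substantive clusters joined to a vertex of $\mathbb R^{(a)}$ by a collider path.

In their notation, $\mathbb M_a=MB^o(\mathbb R^{(a)})\cup MB^m(\mathbb R^{(a)})$ and $R_{\mathbb M_a}=R_{MB^m(\mathbb R^{(a)})}$.

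**Theorem 2 (Sufficient condition and recovery formula).** *Let $\mathcal G^{\mathbb C}$ be a cluster missingness graph such that $\mathbb R^{(a)}\cap R_{\mathbb M_a}=\varnothing$ for every $a$. Then the joint distribution is recoverable in $\mathcal G^{\mathbb C}$, and*

$$
\Pr(v)=\frac{\Pr(\mathbb R=0,\,v)}{\prod_{a=1}^{K}\Pr\big(\mathbb R^{(a)}=0\mid m_a,\ R_{\mathbb M_a}=0\big)},
\tag{1}
$$

*where $v$ is a value of all the substantive clusters and $m_a$ is its restriction to $\mathbb M_a$.*

Theorem 2 of Scott et al. (2026) is the special case of a cm-C-DMG with no edges or self-loops among the indicator vertices. Their extension to m-C-DMGs is also a special case. As in their proof, the distribution need only be Markov, and need not come from a structural causal model.

Several ingredients of our proofs are known. The division in (1) goes back to Mohan et al. (2013) and Mohan and Pearl (2014). The enclosing set in Appendix A.2 is the union of the districts (bidirected components) of a block and of its children, which is familiar from descriptions of Markov blankets in acyclic mixed graphs (Richardson, 2003; Pellet and Elisseeff, 2008). Edges between indicators are already allowed at the variable level by Tian (2016) and Nabi et al. (2020), who use other recovery procedures.

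Our contribution is to argue on the boundary edges of the enclosing set. This replaces Lemmas 2 and 3 of Scott et al. (2026), together with the soundness theorem on which the latter rests. No d-separation in the cluster graph is used, no path is projected onto clusters, and no recoverability result is imported.

For Theorem 1 we lift the path to the variables as Scott et al. do. We then give an explicit counterexample in place of their appeal to Mohan and Pearl (2014). It is a parity construction of the kind used there and by Shpitser and Pearl (2006).

**Example 1.** The running example of Scott et al. (2026) has, apart from self-loops, the edges

$$
C_Z\rightleftarrows C_X\to C_Y,\qquad C_Z\to R_{C_X},\qquad C_Z\leftrightarrow R_{C_Y},
$$

with $C_Z$ fully observed. The blocks are $\{R_{C_X}\}$ and $\{R_{C_Y}\}$, with blankets $\{C_Z\}$ and $\{C_Z,C_X\}$.

The enclosing set of the second block is $\{R_{C_Y},C_Z\}$. Its boundary edges are $C_X\to C_Z$, $C_Z\to C_X$ and $C_Z\to R_{C_X}$, and each has its tail in the blanket. Formula (1) reads

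$$
\Pr(c_X,c_Y,c_Z)=\frac{\Pr(\mathbb R=0,c_X,c_Y,c_Z)}{\Pr(R_{C_X}=0\mid c_Z)\,\Pr(R_{C_Y}=0\mid c_X,c_Z,R_{C_X}=0)}.
$$

Now suppose that skipping one question in $C_X$ can cause a respondent to skip another. This adds a self-loop at $R_{C_X}$, which the original theorem excludes. By Theorem 2, the same formula remains valid.

## 5 Discussion

The recovery formula rests on a property of single edges, and clustering preserves such properties. This is why cycles among clusters cause no difficulty. It is also why the partition of the indicators need not follow that of the variables, a restriction that Scott et al. (2026) list among the limitations of their work.

We do not close the gap between the necessary and the sufficient condition. We also do not revisit their separate result on macro causal effects, which follows from the soundness of the do-calculus in cluster graphs.

## A Proofs

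### A.1 Proof of Theorem 1

This proof uses one standard fact (Pearl, 2009; Richardson, 2003). Suppose that each variable of an acyclic directed mixed graph is a function of its parents, of a private noise, and of one latent variable per incident bidirected edge, with all noises and latent variables independent. Then the resulting distribution is Markov to the graph.

**Lifting the path.** Let $C_0,\dots,C_{k+1}$ be the path, where $k\ge0$, $X\in C_0$ and $R_X\in C_{k+1}$. Its interior vertices are colliders, and indicators have no substantive children. So its first edge is $C_0\to C_1$ or $C_0\leftrightarrow C_1$, and all its other edges are bidirected.

Take a compatible m-ADMG, and put $W_0=X$ and $W_{k+1}=R_X$. If $k\ge1$ and the first edge is directed, there is an edge $A\to W_1$ with $A\in C_0$ and $W_1\in C_1$. Exchanging the labels $A$ and $X$ preserves compatibility, so we may assume $A=X$.

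Choose the remaining $W_i\in C_i$ arbitrarily, and add any edges needed to make $W_0,\dots,W_{k+1}$ a copy of the path. Each added edge is bidirected or is $X\to R_X$, so it creates no directed cycle. It also maps to an edge of $\mathcal G^{\mathbb C}$. The result is a compatible m-ADMG $\mathcal G^m$.

**Two distributions.** Let all $n$ variables of $\mathbb V\cup\mathbb R$ be binary. Put $\chi(v)=(-1)^{w_0+\dots+w_k}$ and define

$$
P_\theta(v,r)=2^{-n}\big(1+\theta\,r_X\,\chi(v)\big),\qquad \theta\in\{0,\tfrac12\}.
$$

Both distributions are strictly positive. The term in $\theta$ vanishes when $r_X=0$. When $r_X=1$, it cancels on summing over the hidden value of $X$. So the two manifest distributions coincide. The laws of $\mathbb V$ differ, because the mean of $\chi$ is $\theta/2$.

It remains to generate $P_\theta$ on $\mathcal G^m$. Let the variables off the path be independent fair bits. If $k=0$, the edge between $X$ and $R_X$ can generate any law of this pair. If $k\ge1$, take independent fair bits $U_0,\dots,U_k$ and set

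$$
W_0=U_0,\qquad W_i=U_{i-1}\oplus U_i\quad(1\le i<k),\qquad R_X=U_k.
$$

Let $W_k=w$ with probability $\frac12\big(1+\theta U_k(-1)^{w+U_{k-1}}\big)$. Then $(W_0,\dots,W_{k-1},R_X)$ is uniform and $U_{k-1}=W_0\oplus\dots\oplus W_{k-1}$, so the joint law is $P_\theta$.

Each $U_i$ is used only by $W_i$ and $W_{i+1}$. If the first edge is directed, $W_1$ reads $U_0$ from its parent $X$. Hence both distributions are Markov to $\mathcal G^m$, and the joint distribution is not recoverable. ∎

### A.2 Proof of Theorem 2

Fix a compatible m-ADMG $\mathcal G^m$ and a positive distribution Markov to it. Let $\mathbb B=\mathbb R^{(a)}$ be a block and $\mathbb M=\mathbb M_a$ its blanket. By Definition 2, every collider path of $\mathcal G^{\mathbb C}$ that starts in $\mathbb B$ ends in $\mathbb B\cup\mathbb M$.

**The boundary edge.** Let $\mathbb D$ consist of $\mathbb B$ and the last vertices of the collider paths of $\mathcal G^{\mathbb C}$ that start in $\mathbb B$ and end with an arrowhead. Then $\mathbb B\subseteq\mathbb D\subseteq\mathbb B\cup\mathbb M$. Each such path lies in $\mathbb D$, since it enters each of its interior vertices through an arrowhead. We claim:

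> Every edge with exactly one end in $\mathbb D$ has a tail in $\mathbb M$.

Let the edge join $P\in\mathbb D$ to $Q\notin\mathbb D$.

- If $P\notin\mathbb B$ and the edge is $P\to Q$, then its tail $P$ is in $\mathbb M$.
- Otherwise the edge is the last edge of a collider path from $\mathbb B$ to $Q$: take the edge alone if $P\in\mathbb B$, and append it to a path witnessing $P\in\mathbb D$ if not. Since $Q\notin\mathbb D$, it follows that $Q\in\mathbb M$ and that the edge has a tail at $Q$.

By compatibility, the claim also holds for the edges of $\mathcal G^m$. A path of $\mathcal G^m$ from $\mathbb B$ to a variable outside $\mathbb B\cup\mathbb M$ must leave $\mathbb D$, so one of its edges has a tail at a variable of $\mathbb M$. That variable is not an endpoint, so it is a non-collider, and $\mathbb M$ blocks the path. Hence

$$
\mathbb R^{(a)}\ \perp\!\!\!\perp\ (\mathbb V\cup\mathbb R)\setminus(\mathbb R^{(a)}\cup\mathbb M_a)\ \big|\ \mathbb M_a
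\qquad\text{for every }a.
\tag{2}
$$

**The formula.** Positivity makes the following conditional probabilities well defined and nonzero:

$$
\begin{aligned}
\Pr(\mathbb R=0\mid v)
&=\prod_{a=1}^K\Pr\big(\mathbb R^{(a)}=0\mid v,\ \mathbb R^{(1)}=0,\dots,\mathbb R^{(a-1)}=0\big)\\
&=\prod_{a=1}^K\Pr\big(\mathbb R^{(a)}=0\mid m_a\big)\\
&=\prod_{a=1}^K\Pr\big(\mathbb R^{(a)}=0\mid m_a,\ R_{\mathbb M_a}=0\big).
\end{aligned}
$$

The first equality is the chain rule. The other two follow from (2), the last because $R_{\mathbb M_a}$ is disjoint from $\mathbb R^{(a)}$. Dividing $\Pr(\mathbb R=0,v)$ by this product gives (1).

On the right side of (1), each partially observed variable occurs only with its indicator set to $0$, so it can be replaced by its proxy. The right side is therefore a functional of the manifest distribution, and this functional depends only on $\mathcal G^{\mathbb C}$. ∎
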